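# Analysis of the primal-dual central path for nonlinear semidefinite optimization without strict complementarity and nondegeneracy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We analyze the central path of a nonlinear semidefinite optimization problem (NSDP) with $C^2$ data near a Karush-Kuhn-Tucker (KKT) point. Okuno proved that this path exists, is unique, and converges under the Mangasarian-Fromovitz constraint qualification (MFCQ), strict complementarity (SC), and an enhanced second-order sufficient condition (ESOSC). We prove existence, uniqueness, and primal-dual convergence without the SC and without the ESOSC. We assume the MFCQ, the ordinary second-order sufficient condition, and positive semidefiniteness of the second-order forms on the span of the critical cone. The last condition follows from Okuno's assumptions and holds for every convex problem. When the SC fails, the primal error has exact order $\sqrt\mu$. When it holds, the tangent of the primal path converges, as Okuno conjectured. Under the MFCQ and the ESOSC, our semidefiniteness condition is also necessary for uniqueness to survive redundant constraints and convex regularization. Without it, a generic problem satisfying the MFCQ and the ESOSC has an odd number of central paths, all convergent.

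**Key words:** nonlinear semidefinite optimization, interior-point method, central path, strict complementarity, nondegeneracy condition

## 1. Introduction

This paper concerns the nonlinear semidefinite optimization problem (NSDP)
$$\text{minimize } f(x)\quad\text{subject to}\quad G(x)\in\mathbb S^m_+,\quad h(x)=0. \tag{1.1}$$
The functions $f:\mathbb R^n\to\mathbb R$, $G:\mathbb R^n\to\mathbb S^m$, and $h:\mathbb R^n\to\mathbb R^s$ are of class $C^2$. Since the analysis is local, they need only be defined near the KKT point under study. Interior-point methods for (1.1) follow the central path, which consists of stationary points of the log-barrier problem, as the barrier parameter $\mu$ tends to zero. Their local theory therefore rests on the existence, uniqueness, and convergence of this path.

For linear semidefinite problems, Luo, Sturm, and Zhang [11] proved convergence to the analytic center under strict complementarity (SC). Halická, de Klerk, and Roos [9] proved convergence without the SC. Rates and analytic reparametrizations were studied by Basu and Mohammad-Nezhad [1] and by Mohammad-Nezhad, Sampourmahani, and Terlaky [14]. Graña Drummond and Peterzil [7] treated convex problems with analytic data. The arguments that avoid the SC use the algebraic or analytic nature of the path. For merely smooth data, Gilbert, Gonzaga, and Karas [5] showed that even convex problems can have wildly oscillating central paths.

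The scale $\sqrt\mu$ has long been associated with failure of the SC. See Jittorntrum and Osborne [10] for nonlinear programs and Monteiro and Tsuchiya [15] for monotone linear complementarity problems. Wright and Orban [19] considered nonlinear programs with nonunique multipliers under the Mangasarian-Fromovitz constraint qualification (MFCQ). They proved local uniqueness of the barrier minimizer under the SC, and without the SC they studied its distance from the solution and its direction of approach. The analysis of Grossmann, Klatte, and Kummer [8] also assumes the SC.

For NSDP (1.1), the results of Yamashita and Yabe [20] give a central path under the SC, the second-order sufficient condition (SOSC), and the nondegeneracy condition. The work closest to ours is that of Okuno [17, Theorem 4]. He showed that the MFCQ, the SC, and an enhanced SOSC (ESOSC) yield a unique smooth central path, whose dual part tends to the analytic center of the multiplier set. He left two problems open: removing the SC, and proving that the primal tangent $\dot x(\mu)$ converges. We settle both.

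### Contribution

1. We prove that the central path exists, is locally unique, and converges under the MFCQ, the SOSC, and a semidefiniteness condition that we call the *span condition* (Theorem 1). These hypotheses are strictly weaker than those of [17], even when the SC holds. For convex $C^2$ problems they amount to the MFCQ and quadratic growth. We also determine the exact primal rate and prove Okuno's conjecture. For a class that includes all nonlinear programs, we identify the limit as an explicit saddle point.
2. We drop the span condition for Hessians of $f$ outside a proper algebraic set (Theorem 2). The MFCQ and the SOSC then give a convergent central path. Under the ESOSC there is an odd number of central paths, and all of them converge.
3. Under the MFCQ and the ESOSC, we show that the span condition holds if and only if uniqueness survives the addition of redundant constraints and convex quadratic terms (Theorem 3).

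The central path of a $C^2$ problem need not be semialgebraic. After rescaling by $\sqrt\mu$, however, all singular terms of the barrier system belong to a semialgebraic monotone operator built from first derivatives at the KKT point. We show that its resolvent converges in $C^1$ as $\mu\to0$, which makes the implicit function theorem available at $\mu=0$. The change of variables is the resolvent parametrization of Minty [13], used as in the normal maps of Robinson [18]. The derivative bound is a self-concordance estimate in the style of Nesterov and Nemirovskii [16]. Obtaining limits from semialgebraic or analytic structure is an idea found in [7, 9].

### Notations and terminologies

$\mathbb S^m$ is the space of real symmetric matrices of order $m$, with $X\bullet Y=\operatorname{tr}(XY)$ and the Frobenius norm. Its positive semidefinite and positive definite cones are $\mathbb S^m_+$ and $\mathbb S^m_{++}$, with orders $\succeq$ and $\succ$. Product spaces carry the sum inner product $\langle\cdot,\cdot\rangle$. We write $D$ for derivatives, $A^*$ for adjoints, and $\operatorname{ri}$ for relative interiors. A dot denotes $d/d\mu$. For $X\succeq O$, $\operatorname{pdet}X$ is the product of the positive eigenvalues, with $\operatorname{pdet}O=1$.

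### Organization of the paper

Section 2 fixes the optimality conditions. Section 3 contains the main analysis, and Section 4 gives examples and open questions. Several proofs are placed in the Appendix.

## 2. Preliminaries

### 2.1. KKT conditions for NSDP

Let $L(x,Y,z):=f(x)-G(x)\bullet Y+h(x)^\top z$. Throughout, $x^*$ is a KKT point. That is, $x^*$ is feasible and the set
$$\Lambda(x^*):=\{(Y,z)\mid \nabla_xL(x^*,Y,z)=0,\ Y\succeq O,\ G(x^*)\bullet Y=0\}$$
is nonempty. The **SC** holds if $G(x^*)+Y\succ O$ for some $(Y,z)\in\Lambda(x^*)$. The **MFCQ** holds if $\nabla h(x^*)$ has full column rank and some $d$ satisfies $G(x^*)+DG(x^*)d\succ O$ and $\nabla h(x^*)^\top d=0$.

We use the standard Schur complement reduction (cf. [3, 4]). Let $k:=\dim\operatorname{Ker}G(x^*)$. Take an orthogonal matrix $[E,F]$ such that the $k$ columns of $E$ span this kernel. If $k=0$, all blocks of order $k$ below are absent. For $x$ near $x^*$, put
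$$V(x):=E-F(F^\top G(x)F)^{-1}F^\top G(x)E,\qquad S(x):=V(x)^\top G(x)V(x),$$
and $b(x):=\log\det F^\top G(x)F$. Then $S$ and $b$ are $C^2$, $S(x^*)=O$, and
$$[V(x),F]^\top G(x)[V(x),F]=\operatorname{diag}\big(S(x),\,F^\top G(x)F\big). \tag{2.1}$$
Hence $G(x)$ is positive (semi)definite exactly when $S(x)$ is, and $\log\det G=\log\det S+b$ where $G\succ O$.

For $\lambda=(Z,z)\in\mathbb S^k\times\mathbb R^s$, define $\ell(x,\lambda):=f(x)-S(x)\bullet Z+h(x)^\top z$ and
$$c:=\nabla f(x^*),\qquad A:=DS(x^*),\qquad B:=\nabla h(x^*),\qquad H(\lambda):=\nabla^2_{xx}\ell(x^*,\lambda).$$
We have $Ad=E^\top(DG(x^*)d)E$. Thus $Y=EZE^\top$ identifies $\Lambda(x^*)$ with
$$\Lambda:=\{(Z,z)\mid Z\succeq O,\ c-A^*Z+Bz=0\}.$$

Under the MFCQ, $B$ is injective, and we can fix $d_0$ with $Ad_0\succeq I$ and $B^\top d_0=0$. Pairing with $d_0$ shows that
$$Z\succeq O,\quad A^*Z=Bz\quad\Longrightarrow\quad (Z,z)=0. \tag{2.2}$$
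In particular, $\Lambda$ is then compact. If the SC also holds, the unique maximizer of $\log\det Z$ on $\Lambda$ is called the **analytic center**.

### 2.2. Second-order optimality conditions and relevant properties

The critical cone is
$$C:=\{d\mid c^\top d=0,\ B^\top d=0,\ Ad\succeq O\}.$$
We have $Ad\bullet Z=0$ for all $d\in C$ and $(Z,z)\in\Lambda$. The range of $Z$ is constant on $\operatorname{ri}\Lambda$ and contains the range of every other multiplier matrix. The analogous statement holds for $Ad$ on $\operatorname{ri}C$.

**Lemma 1.** *The SC holds if and only if $C$ is a subspace. In that case $C=\{d\mid Ad=O,\ B^\top d=0\}$.*

*Proof.* See Appendix A.1. ∎

Differentiating $S$ twice gives, with $Y=EZE^\top$,
$$d^\top H(\lambda)d=d^\top\nabla^2_{xx}L(x^*,Y,z)d+2\,Y\bullet (DG(x^*)d)\,G(x^*)^\dagger\,(DG(x^*)d),$$
where $\dagger$ is the Moore-Penrose inverse. So $H(\lambda)$ is the Hessian of the Lagrangian plus the sigma term.

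**Definition 1.** Assume the MFCQ. Let $q_-(d)$ and $q_+(d)$ be the minimum and the maximum of $d^\top H(\lambda)d$ over $\lambda\in\Lambda$.

- The **SOSC** holds if $q_+>0$ on $C\setminus\{0\}$.
- The **ESOSC** of [17] holds if $q_->0$ on $C\setminus\{0\}$.
- The **balanced SOSC** holds if $q_-+q_+>0$ on $C\setminus\{0\}$.
- The **span condition** holds if $q_-\ge0$ on $\operatorname{span}C$.

Under the MFCQ, the SOSC is equivalent to quadratic growth [3, Sections 3.3 and 5.3]: for some $\kappa>0$ and some closed ball $\mathcal B$ centered at $x^*$,
$$f(x)-f(x^*)\ge\kappa\|x-x^*\|^2\quad\text{for all feasible }x\in\mathcal B. \tag{2.3}$$
We take $\mathcal B$ so small that $F^\top G(x)F\succ O$ on it, and $\nabla h$ has full column rank there.

### 2.3. BKKT conditions and central path

A triplet $w=(x,Y,z)$ is a **barrier KKT (BKKT) triplet** with parameter $\mu>0$ if
$$\nabla_xL(w)=0,\qquad G(x)Y=\mu I,\qquad G(x)\succ O,\qquad h(x)=0.$$
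We then call $x$ a BKKT point. Such points are the stationary points of $\psi_\mu:=f-\mu\log\det G$ on the strictly feasible set $\{h=0,\ G\succ O\}$. Near $x^*$, BKKT triplets correspond bijectively to the solutions of
$$\nabla_x\ell(x,Z,z)=\mu\nabla b(x),\qquad S(x)=\mu Z^{-1},\qquad Z\succ O,\qquad h(x)=0. \tag{2.4}$$
By (2.1), the correspondence is
$$Y=V(x)ZV(x)^\top+\mu F(F^\top G(x)F)^{-1}F^\top. \tag{2.5}$$

**Definition 2.** A **regular central path** is a $C^1$ map $\mu\mapsto(x(\mu),Y(\mu),z(\mu))$, defined for small $\mu>0$, whose value is a BKKT triplet with parameter $\mu$ and which behaves as follows as $\mu\to0$.

1. It converges to $(x^*,Y_*,z^*)$ with $(Y_*,z^*)\in\operatorname{ri}\Lambda(x^*)$, and $\mu(\dot Y,\dot z)\to0$.
2. Both $(x(\mu)-x^*)/\sqrt\mu$ and $2\sqrt\mu\,\dot x(\mu)$ converge to one vector $u^*\in\operatorname{ri}C$.
3. The $k$ smallest eigenvalues of $G(x(\mu))$ equal $(a_i+o(1))\mu^{\alpha_i}$, with $a_i>0$ and rational $\alpha_i\in[\frac12,1]$.

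We shall use three facts from real algebraic geometry [2].

- Sets and maps defined by first-order formulas from semialgebraic ones are semialgebraic.
- As $t\downarrow0$, a semialgebraic function of $t$ either vanishes identically or equals $(a+o(1))t^\beta$, with $a\neq0$ and $\beta$ rational. In particular, it converges if it is bounded.
- A semialgebraic set of measure zero lies in the zero set of a nonzero polynomial.

## 3. Main analysis

### 3.1. Assumptions and outline of analysis

The MFCQ at $x^*$ is assumed from now on. Second-order conditions are stated where they are needed. The first main theorem uses the following.

**Assumption 1.** *The MFCQ, the SOSC, and the span condition hold at $x^*$.*

**Remark 1.** By Lemma 1, the SC gives $\operatorname{span}C=C$, so the hypotheses of [17] imply Assumption 1. The converse fails even under the SC, as one sees by minimizing $x_2$ subject to $x_2\ge0$ and $x_2\ge x_1^2$. If $f$ is convex, $h$ is affine, and $G(\cdot)\bullet Y$ is concave for every $Y\succeq O$, then $H(\lambda)\succeq O$ on $\Lambda$. In this case the span condition is automatic.

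A nonnegative affine function on $\Lambda$ that is positive somewhere is positive on $\operatorname{ri}\Lambda$. Hence Assumption 1 implies
$$d^\top H(\lambda)d>0\quad\text{for all }\lambda\in\operatorname{ri}\Lambda,\ d\in C\setminus\{0\}. \tag{3.1}$$
It also implies the balanced SOSC, as does the ESOSC.

*Goal and outline of the analysis.* We set $t=\sqrt\mu$, rewrite the BKKT conditions as an equation $\Phi_t(p)=0$, and prove three claims.

**Claim (i)** As $t\to0$, $\Phi_t$ converges in $C^1$ to a map $\Phi_0$ (Section 3.3).

**Claim (ii)** Each nonsingular zero of $\Phi_0$ generates a regular central path (Section 3.4).

**Claim (iii)** Under the balanced SOSC, if all zeros of $\Phi_0$ are nonsingular, then their number is odd and their paths contain every BKKT point near $x^*$ (Section 3.5).

### 3.2. Rescaling of the BKKT conditions

Put $\mu=t^2$ and $x=x^*+tu$. Write $v=(u,\lambda)=(u,Z,z)\in\mathcal X:=\mathbb R^n\times\mathbb S^k\times\mathbb R^s$. Define
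$$T_t(v):=\Big(\frac{c-A^*Z+Bz}{t},\ \frac{Au}{t}-Z^{-1},\ -\frac{B^\top u}{t}\Big)\qquad(Z\succ O),$$
$$N_t(v):=\Big(\frac{\nabla_x\ell(x,\lambda)-\nabla_x\ell(x^*,\lambda)}{t}-t\nabla b(x),\ \frac{S(x)-tAu}{t^2},\ -\frac{h(x)-tB^\top u}{t^2}\Big).$$
Then (2.4) is equivalent to
$$T_t(v)+N_t(v)=0. \tag{3.2}$$
Let
$$N_0(v):=\big(H(\lambda)u,\ \tfrac12D^2S(x^*)[u,u],\ -\tfrac12D^2h(x^*)[u,u]\big).$$

**Lemma 2.**

1. *As $t\to0$, we have $N_t\to N_0$, $DN_t\to DN_0$, and $t\,\partial_tN_t\to0$, uniformly on bounded sets.*
2. *For all $v=(u,\lambda)$ and $v'=(u',\lambda')$,*
$$\langle N_0(v)-N_0(v'),v-v'\rangle=\tfrac12(u-u')^\top\big(H(\lambda)+H(\lambda')\big)(u-u'). \tag{3.3}$$
3. *If $\lambda^\circ=(Z^\circ,z^\circ)\in\Lambda$ and $v^\circ:=(0,\lambda^\circ)$, then*
$$\langle T_t(v),v-v^\circ\rangle=Z^{-1}\bullet Z^\circ-k\ \ge\ -k. \tag{3.4}$$

*Proof.* The first two limits follow from Taylor's formula and the continuity of the second derivatives. For the third, let $N_t^i$ denote the components of $N_t$. Then
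$$t\,\partial_tN^1_t=\nabla^2_{xx}\ell(x,\lambda)u-N^1_t+O(t),\qquad t\,\partial_tN^2_t=\frac{(DS(x)-A)u}{t}-2N^2_t.$$
Both tend to zero, and $N^3_t$ is handled like $N^2_t$.

The last two components of $N_0(v)$, paired with $\lambda-\lambda'$, give $-\frac12u^\top(H(\lambda)-H(\lambda'))u$. Using this and the analogous formula for $v'$, we obtain (3.3) by expansion. In (3.4), the terms containing $1/t$ add up to $u^\top(c-A^*Z^\circ+Bz^\circ)/t=0$. ∎

### 3.3. Proof of Claim (i): the limit equation

Write $\|X\|_Z:=\|Z^{-1/2}XZ^{-1/2}\|$. For $\Delta v=(\Delta u,\Delta Z,\Delta z)$, the terms of $DT_t$ containing $1/t$ are skew-symmetric, so
$$\langle DT_t(v)\Delta v,\Delta v\rangle=\|\Delta Z\|_Z^2. \tag{3.5}$$

**Proposition 1.** *For $t>0$ and $p\in\mathcal X$, the equation $v+T_t(v)=p$ has a unique solution $v=J_t(p)$. The map $(t,p)\mapsto J_t(p)$ is $C^\infty$ and semialgebraic. The first two derivatives of $J_t$ in a direction $\Delta p$ satisfy*
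$$\|v'\|\le\|\Delta p\|,\qquad \|Z'\|_Z\le\tfrac12\|\Delta p\|,\qquad \|v''\|\le\tfrac14\|\Delta p\|^2. \tag{3.6}$$
*Moreover, for $v^\circ$ as in Lemma 2,*
$$\|v-v^\circ\|^2+Z^{-1}\bullet Z^\circ\le k+\|p-v^\circ\|\,\|v-v^\circ\|. \tag{3.7}$$

*Proof.* Let $p=(p_1,p_2,p_3)$. The first equation reads $u=p_1-(c-A^*Z+Bz)/t$. With this substitution, the other two say that $(Z,z)$ is a stationary point of
$$\tfrac12\|u\|^2+\tfrac12\|Z-p_2\|^2+\tfrac12\|z-p_3\|^2-\log\det Z.$$
This function is strongly convex and tends to $+\infty$ at the boundary of its domain. It therefore has exactly one stationary point. The graph of $J$ is semialgebraic, and $J$ is smooth because $I+DT_t(v)$ is nonsingular by (3.5).

Differentiating the equation once and pairing with $v'$ gives
$$\|v'\|^2+\|Z'\|_Z^2=\langle\Delta p,v'\rangle.$$
This yields the first two bounds in (3.6). Differentiating twice and pairing with $v''$ gives
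$$\|v''\|^2+\|Z''\|_Z^2=2\operatorname{tr}(Z^{-1}Z'Z^{-1}Z'Z^{-1}Z'')\le2\|Z'\|_Z^2\|Z''\|_Z\le\|Z'\|_Z^4+\|Z''\|_Z^2.$$
Hence $\|v''\|\le\|Z'\|_Z^2$, which is the third bound. Finally, (3.7) follows from (3.4) with $T_t(v)=p-v$. ∎

The bounds (3.6) and (3.7) do not depend on $t$. This allows passage to the limit however degenerate $x^*$ is.

**Proposition 2.** *There is a semialgebraic $C^1$ map $J_0:\mathcal X\to\mathcal X$ with the following properties.*

1. *As $t\to0$, we have $J_t\to J_0$, $DJ_t\to DJ_0$, and $t\,\partial_tJ_t\to0$, uniformly on bounded sets.*
2. *Fix $p$, and write $J_t(p)=(u_t,Z_t,z_t)$ and $J_0(p)=(u,Z,z)$. Then $u\in\operatorname{ri}C$ and $(Z,z)\in\operatorname{ri}\Lambda$. For each $(Z^\circ,z^\circ)\in\Lambda$ and $e\in C$,*
$$tZ_t^{-1}\to Au,\qquad Z_t^{-1}\bullet Z^\circ=O(1),\qquad Ae\bullet Z_t=O(t). \tag{3.8}$$
3. *For each bounded subset of $\mathcal X$ there is $\gamma>0$ such that, for $p,p'$ in this subset, $v=J_0(p)$ and $v'=J_0(p')$ satisfy*
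$$\langle(p-v)-(p'-v'),\,v-v'\rangle\ge\gamma\big(\|Z-Z'\|^2+\|A(u-u')\|^2\big). \tag{3.9}$$

*Proof.* *Item 1.* For fixed $p$, the map $t\mapsto J_t(p)$ is semialgebraic and, by (3.7), bounded. So it has a limit $J_0(p)$, and $J_0$ is semialgebraic. By (3.6), both $J_t$ and $DJ_t$ are Lipschitz continuous uniformly in $t$. The Arzelà-Ascoli theorem shows that $J_0$ is $C^1$ and gives the first two limits.

Let $\Pi v:=(u,0,0)$ and $\Sigma_a:=I+(a-1)\Pi$ for $a>0$. The definition of $T_t$ gives $T_{at}(\Sigma_av)=\Sigma_{1/a}T_t(v)$. Thus, for $v=J_t(p)$,
$$J_{at}\big(\Sigma_av+\Sigma_{1/a}(p-v)\big)=\Sigma_av.$$
Differentiation at $a=1$ yields
$$t\,\partial_tJ_t(p)=\Pi J_t(p)-DJ_t(p)\,\Pi\big(2J_t(p)-p\big).$$
The right-hand side converges uniformly on bounded sets. Its limit is zero, since otherwise $J_t(p)$ would diverge like $\log t$.

*Item 2.* The vector $T_t(J_t(p))=p-J_t(p)$ is bounded. Hence
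$$c-A^*Z_t+Bz_t=O(t),\qquad Au_t-tZ_t^{-1}=O(t),\qquad B^\top u_t=O(t). \tag{3.10}$$
The second relation gives the first assertion in (3.8), and (3.7) gives the second. Pairing the first relation with $e$ gives the third. It follows that $\lambda:=(Z,z)\in\Lambda$, $Au\succeq O$, and $B^\top u=0$. Also $c^\top u=Au\bullet Z^\circ=\lim tZ_t^{-1}\bullet Z^\circ=0$. Thus $u\in C$.

We now use the usual argument for maximal complementarity (cf. [6]). By (3.8), there is $K>0$ such that $Z^\circ\preceq KZ_t$ and $Ae\preceq KtZ_t^{-1}$ for small $t$. In the limit, $Z^\circ\preceq KZ$ and $Ae\preceq KAu$. Therefore
$$\lambda+(\lambda-\lambda^\circ)/K\in\Lambda,\qquad u+(u-e)/K\in C.$$
Since $\lambda^\circ$ and $e$ are arbitrary, $\lambda$ and $u$ are relative interior points.

*Item 3.* For positive definite $P$ and $Q$,
$$(Q^{-1}-P^{-1})\bullet(P-Q)=\|Q^{-1/2}(P-Q)P^{-1/2}\|^2\ge\frac{\|P-Q\|^2}{\|P\|\,\|Q\|}.$$
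With $J_t$ in place of $J_0$, the left-hand side of (3.9) equals the left-hand side above for $(P,Q)=(Z_t,Z_t')$. It also equals it for $(P,Q)=(tZ_t^{-1},t(Z_t')^{-1})$. By (3.7) and (3.10), these four matrices are bounded uniformly for $t\le1$ and for $p,p'$ in a bounded set. Average the two inequalities and let $t\to0$. ∎

For $t\ge0$, define
$$\Phi_t(p):=p-J_t(p)+N_t(J_t(p)).$$
On any given bounded set, this is well defined for small $t$. For $t>0$, the relations $v=J_t(p)$ and $p=v-N_t(v)$ form a bijection between the zeros of $\Phi_t$ and the solutions of (3.2). Lemma 2 and Proposition 2 give Claim (i):
$$\Phi_t\to\Phi_0,\qquad D\Phi_t\to D\Phi_0,\qquad t\,\partial_t\Phi_t\to0\qquad\text{uniformly on bounded sets.} \tag{3.11}$$

We call a zero $p$ of $\Phi_0$ **nonsingular** if $D\Phi_0(p)$ is nonsingular. The next lemma is used to check this property.

**Lemma 3.** *Let $v=(u,\lambda)=J_0(p)$ and $D\Phi_0(p)\Delta p=0$. Put $\Delta v=(\Delta u,\Delta Z,\Delta z):=DJ_0(p)\Delta p$. Then $\Delta u\in\operatorname{span}C$ and, for some $\gamma>0$,*
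$$\Delta u^\top H(\lambda)\Delta u+\gamma\big(\|\Delta Z\|^2+\|A\Delta u\|^2\big)\le0. \tag{3.12}$$
*If $\Delta u=0$, then $\Delta p=0$.*

*Proof.* Since $J_0$ maps into $C\times\Lambda$, we have $\Delta u\in\operatorname{span}C$ and $B\Delta z=A^*\Delta Z$. Apply (3.9) and (3.3) with $p'=p+\epsilon\Delta p$, divide by $\epsilon^2$, and let $\epsilon\to0$. This gives
$$\langle\Delta p-\Delta v,\Delta v\rangle\ge\gamma(\|\Delta Z\|^2+\|A\Delta u\|^2),\qquad \langle DN_0(v)\Delta v,\Delta v\rangle=\Delta u^\top H(\lambda)\Delta u.$$
Together with $\Delta p-\Delta v+DN_0(v)\Delta v=0$, these imply (3.12). If $\Delta u=0$, then $\Delta Z=O$, and $\Delta z=0$ because $B$ is injective. So $\Delta v=0$, and hence $\Delta p=0$. ∎

### 3.4. Proof of Claim (ii): central paths from nonsingular zeros

**Proposition 3.** *Let $p^*$ be a nonsingular zero of $\Phi_0$. It has a neighborhood in which $\Phi_t$ has exactly one zero $p(t)$ for each small $t>0$. The corresponding BKKT triplets form a regular central path with $(u^*,E^\top Y_*E,z^*)=J_0(p^*)$.*

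*Proof.* By (3.11), $\Phi_t(p)$ and $D\Phi_t(p)$ are jointly continuous up to $t=0$. The implicit function theorem with a continuous parameter gives a locally unique zero $p(t)$, and $p(t)\to p^*$. For $t>0$ the map $\Phi$ is jointly $C^1$. Hence $p(\cdot)$ is $C^1$ there, and
$$t\,p'(t)=-D\Phi_t(p(t))^{-1}\,t\,\partial_t\Phi_t(p(t))\to0.$$
Put $v(t)=(u(t),Z(t),z(t)):=J_t(p(t))$. Proposition 2 gives $v(t)\to J_0(p^*)\in\operatorname{ri}C\times\operatorname{ri}\Lambda$ and $t\,v'(t)\to0$. We have $x=x^*+tu(t)$, $2\sqrt\mu\,\dot x=u+tu'$, and $\mu\,d/d\mu=\frac t2\,d/dt$. Together with (2.5), these prove items 1 and 2 of Definition 2.

Let $Z_t(p)$ be the matrix component of $J_t(p)$. By the second bound in (3.6), $p\mapsto\log(y^\top Z_t(p)y)$ is $\frac12$-Lipschitz for every $y\neq0$. Hence
$$e^{-\epsilon(t)}Z_t(p^*)\preceq Z(t)\preceq e^{\epsilon(t)}Z_t(p^*),\qquad \epsilon(t):=\tfrac12\|p(t)-p^*\|\to0.$$
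The ordered eigenvalues of $Z_t(p^*)$ are positive semialgebraic functions of $t$. So they, and those of $Z(t)$, have the form $(a+o(1))t^\beta$ with $a>0$ and $\beta$ rational. Since $Z_t(p^*)$ and $tZ_t(p^*)^{-1}$ are bounded, $0\le\beta\le1$.

The eigenvalues of $S(x(\mu))=\mu Z(t)^{-1}$ therefore have the form required in item 3. In (2.1), $[V(x(\mu)),F]$ tends to an orthogonal matrix. Thus the $k$ smallest eigenvalues of $G(x(\mu))$ agree with those of $S(x(\mu))$ up to factors $1+o(1)$. ∎

### 3.5. Proof of Claim (iii): absence of other BKKT points

**Proposition 4.** *Suppose that the balanced SOSC holds and that all zeros of $\Phi_0$ are nonsingular. Then the number of zeros is finite and odd. Moreover, there are $\delta,\bar\mu>0$ such that, for $0<\mu<\bar\mu$, the BKKT triplets with $\|x-x^*\|\le\delta$ are exactly those given by Proposition 3, and these are pairwise distinct.*

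*Proof.* *Step 1: an error bound.* Consider solutions $(x_j,\lambda_j)$ of (2.4) with $x_j\to x^*$ and $\mu_j\to0$. The multipliers $\lambda_j=(Z_j,z_j)$ are bounded, since otherwise a cluster point of $\lambda_j/\|\lambda_j\|$ would violate (2.2). We claim that
$$\tau_j:=\|x_j-x^*\|=O(\sqrt{\mu_j}).$$

Suppose not. Along a subsequence, $\mu_j/\tau_j^2\to0$ and
$$v_j:=\big((x_j-x^*)/\tau_j,\ \lambda_j\big)\to v=(u,\lambda),\qquad \|u\|=1,\quad\lambda=(Z,z)\in\Lambda.$$
Feasibility gives $Au\succeq O$ and $B^\top u=0$. Also $c^\top u=Au\bullet Z=\lim S(x_j)\bullet Z_j/\tau_j=\lim k\mu_j/\tau_j=0$. So $u\in C$.

Choose $\lambda^\circ\in\Lambda$ with $u^\top H(\lambda^\circ)u=q_+(u)$. By (2.4),
$$T_{\tau_j}(v_j)+N_{\tau_j}(v_j)=\Big(\frac{\mu_j-\tau_j^2}{\tau_j}\nabla b(x_j),\ \Big(\frac{\mu_j}{\tau_j^2}-1\Big)Z_j^{-1},\ 0\Big).$$
Pair this with $v_j-v^\circ$ and subtract the identity in (3.4). We get
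$$\langle N_{\tau_j}(v_j),v_j-v^\circ\rangle=\frac{\mu_j}{\tau_j^2}\big(k-Z_j^{-1}\bullet Z^\circ\big)+o(1)\le o(1).$$
Since $N_0(v^\circ)=0$, (3.3) yields $u^\top(H(\lambda)+H(\lambda^\circ))u\le0$ in the limit. Then $q_-(u)+q_+(u)\le0$, a contradiction.

Consequently, there are $\delta,K>0$ such that, for small $\mu$, every BKKT point with $\|x-x^*\|\le\delta$ satisfies $\|x-x^*\|\le K\sqrt\mu$.

*Step 2: counting the zeros.* By compactness, there is $\kappa_0\in(0,1]$ with $q_-(d)+q_+(d)\ge2\kappa_0\|d\|^2$ on $C$. Suppose that $(1-\alpha)\Phi_0(p)+\alpha p=0$ for some $\alpha\in[0,1]$. With $v=(u,\lambda)=J_0(p)$, this reads
$$p-v=-(1-\alpha)N_0(v)-\alpha v.$$
Choose $\lambda^\circ$ attaining $q_+(u)$. Passing to the limit in (3.4) gives $\langle p-v,v-v^\circ\rangle\ge-k$. By (3.3),
$$(1-\alpha)\kappa_0\|u\|^2+\alpha\|u\|^2\le k+\|\lambda\|\,\|\lambda-\lambda^\circ\|.$$
Since $\Lambda$ is compact, $v$ and $p$ are bounded independently of $\alpha$. By homotopy invariance, $\Phi_0$ has Brouwer degree $1$ on a large ball containing all its zeros. Nonsingular zeros are isolated, and each contributes $\pm1$. So their number is finite and odd.

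*Step 3: exhaustion.* Suppose that there are BKKT triplets with $\mu_j=t_j^2\to0$ and $\|x_j-x^*\|\le\delta$ that lie on none of the paths. By Step 1, the corresponding solutions $v_j$ of (3.2) are bounded. So are the zeros $p_j=v_j-N_{t_j}(v_j)$ of $\Phi_{t_j}$. By (3.11), a subsequence converges to a zero of $\Phi_0$. This contradicts the local uniqueness in Proposition 3. Finally, distinct zeros of $\Phi_t$ give distinct triplets. ∎

Under the SOSC alone, we can still control the minimizers of the barrier problem.

**Proposition 5.** *Suppose that the SOSC holds. There is $K>0$ such that, for small $\mu$, the function $\psi_\mu$ attains its minimum over the strictly feasible points of $\mathcal B$, and every minimizer is a BKKT point with $\|x-x^*\|\le K\sqrt\mu$. In particular, $\Phi_0$ has a zero.*

*Proof.* See Appendix A.2. ∎

### 3.6. Main claim I: existence, uniqueness, and convergence of the central path

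We first describe the zeros of $\Phi_0$ explicitly under the condition
$$Ad+Z\succ O\quad\text{for some }d\in C\text{ and }(Z,z)\in\Lambda. \tag{3.13}$$
This is strict complementarity of the *linearized* problem. It holds in each of the following cases.

- The SC holds. Take $d=0$.
- The nondegeneracy condition holds, that is, $d\mapsto(Ad,B^\top d)$ is onto. Take $d$ with $B^\top d=0$ and $Ad$ equal to the projector onto $\operatorname{Ker}Z$.
- $G$ is diagonal, so that (1.1) is a nonlinear program. Apply the Goldman-Tucker theorem to the linearized problem.

On $\operatorname{ri}C\times\operatorname{ri}\Lambda$, define
$$\Xi(u,\lambda):=\tfrac12u^\top H(\lambda)u-\log\operatorname{pdet}(Au)+\log\operatorname{pdet}Z.$$

**Proposition 6.** *If (3.13) holds and $\Phi_0(p)=0$, then $J_0(p)$ is a stationary point of $\Xi$ on $\operatorname{ri}C\times\operatorname{ri}\Lambda$.*

*Proof.* See Appendix A.3. ∎

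**Theorem 1.** *Suppose that Assumption 1 holds. There are $\delta,\bar\mu>0$ such that, for every $\mu\in(0,\bar\mu)$, NSDP (1.1) has exactly one BKKT triplet $w(\mu)$ with $\|x(\mu)-x^*\|\le\delta$. Moreover, the following hold.*

1. *The map $w(\cdot)$ is a regular central path, and $x(\mu)$ is a strict local minimizer of the barrier problem. The limits $u^*,Y_*,z^*$ depend only on the values and the first two derivatives of $f,G,h$ at $x^*$.*
2. *If (3.13) holds, then $(u^*,\lambda^*)$, where $\lambda^*:=(E^\top Y_*E,z^*)$, is the unique saddle point of $\Xi$ on $\operatorname{ri}C\times\operatorname{ri}\Lambda$.*
3. *If the SC fails, then $u^*\neq0$. Thus $\|x(\mu)-x^*\|$ has exact order $\sqrt\mu$.*
4. *If the SC holds, then $u^*=0$ and $\lambda^*$ is the analytic center. Furthermore, $\xi^*:=\lim_{\mu\to0}(x(\mu)-x^*)/\mu$ exists, and $\dot x(\mu)\to\xi^*$.*

*Proof.* Let $p,p'$ be zeros of $\Phi_0$, with $v=J_0(p)$ and $v'=J_0(p')$. Adding (3.9) and (3.3) gives
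$$0\ge\gamma\big(\|Z-Z'\|^2+\|A(u-u')\|^2\big)+\tfrac12(u-u')^\top\big(H(\lambda)+H(\lambda')\big)(u-u').$$
The last term is nonnegative by the span condition, so every term vanishes. From $Z=Z'$ and the injectivity of $B$ we get $\lambda=\lambda'$. From $A(u-u')=O$ we get $u-u'\in C$. Since $\lambda\in\operatorname{ri}\Lambda$, (3.1) gives $u=u'$. Hence $p=v-N_0(v)=p'$.

The same reasoning applied to (3.12) gives $\Delta u=0$. By Lemma 3, every zero of $\Phi_0$ is nonsingular. Proposition 4 now shows that there is exactly one zero, and that its regular central path contains all BKKT triplets near $x^*$.

By Proposition 5, $x(\mu)$ is the only minimizer of $\psi_\mu$ over the strictly feasible points of $\mathcal B$ when $\mu$ is small. The map $\Phi_0$ involves only derivatives of order at most two at $x^*$. This proves item 1.

The function $\Xi$ is strictly concave in $\lambda$, because $Z$ determines $z$ on $\Lambda$. It is strictly convex in $u$. Indeed, its first two terms are convex, the second is strictly convex in directions $e$ with $Ae\neq O$, and (3.1) covers the remaining directions of $\operatorname{span}C$. Item 2 thus follows from Proposition 6.

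If $u^*=0$, then $0\in\operatorname{ri}C$, so $C$ is a subspace. By Lemma 1 the SC holds, which proves item 3.

Under the SC, $\Xi(u,\lambda)=\frac12u^\top H(\lambda)u+\log\det Z$. Its saddle point consists of $u=0$ and the analytic center. The rest of item 4 is proved in Appendix A.4. ∎

Under the hypotheses of [17], $\xi^*$ is the vector of [17, Theorem 2]. Theorem 1 therefore contains [17, Theorem 4] and proves the conjecture in [17, Section 4]. Remark 1 gives the following consequence.

**Corollary 1.** *For a convex NSDP with $C^2$ data, the MFCQ and quadratic growth at $x^*$ imply all conclusions of Theorem 1. In particular, the whole primal-dual central path converges.*

### 3.7. Main claim II: central paths without the span condition

For $M\in\mathbb S^n$, let $f_M(x):=f(x)+\frac12(x-x^*)^\top M(x-x^*)$. Replacing $f$ by $f_M$ leaves $\Lambda$, $C$, and $J_t$ unchanged and adds $M$ to $H(\lambda)$.

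**Theorem 2.** *Suppose that the MFCQ holds at the KKT point $x^*$. There is a nonzero polynomial $\pi$ on $\mathbb S^n$ such that, whenever $\pi(M)\neq0$, the NSDP with objective $f_M$ has the following properties.*

1. *If it satisfies the SOSC, it has a regular central path.*
2. *If it satisfies the balanced SOSC, for example the ESOSC, then its BKKT triplets with $x$ near $x^*$ and $\mu$ small form an odd number of disjoint regular central paths.*

*Proof.* Let $\mathcal E$ be the set of $M$ for which the map $\Phi_0$ of the modified problem has a singular zero. This set is semialgebraic. Appendix A.5 shows that it has measure zero, so some nonzero polynomial $\pi$ vanishes on it. For $M\notin\mathcal E$, item 1 follows from Propositions 5 and 3, and item 2 from Proposition 4. ∎

### 3.8. Main claim III: necessity of the span condition

An **extension** of (1.1) is obtained by replacing $f$ with $f_M$ for some $M\succeq O$, and $G$ with
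$$\operatorname{diag}\big(G(x),\,W_1\bullet S(x),\dots,W_l\bullet S(x)\big),\qquad O\neq W_i\succeq O.$$
Here $l\ge0$, and repetitions are allowed. The new constraints are redundant. For a nonlinear program they are nonnegative combinations of the active constraints.

**Theorem 3.** *Suppose that the MFCQ and the ESOSC hold at $x^*$. Then the following are equivalent.*

1. *The span condition holds.*
2. *For every extension, some neighborhood of $x^*$ contains exactly one BKKT point for each small $\mu$.*

*If item 1 fails, then some extension has, for every small $\mu$, two distinct local minimizers of its barrier problem within distance $O(\sqrt\mu)$ of $x^*$.*

*Proof.* An extension has the same critical cone, and it satisfies the MFCQ with a small positive multiple of $d_0$. Let $Z,y_1,\dots,y_l$ be the diagonal blocks of one of its reduced multiplier matrices, and let $z$ be the accompanying vector. Then $\lambda:=(Z+\sum_iy_iW_i,\,z)\in\Lambda$, and the corresponding second-order matrix is $H(\lambda)+M$. Every $\lambda\in\Lambda$ arises in this way. So extensions inherit Assumption 1, and Theorem 1 shows that item 1 implies item 2. The last assertion, which gives the converse, is proved in Appendix A.6. ∎

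## 4. Concluding remarks and future work

We have shown that the local theory of the central path needs neither strict complementarity, nondegeneracy, nor analyticity. Two examples show what changes when the SC fails.

First, minimize $\frac12x_1^2+x_2$ subject to $\operatorname{diag}(x_1,\,x_2,\,x_2-\frac74x_1^2)\succeq O$. Assumption 1 holds at the origin, and the central path is
$$x(\mu)=\big(\sqrt{\mu/3},\ 7\mu/3\big),\qquad Y(\mu)=\operatorname{diag}\big(\sqrt{3\mu},\ 3/7,\ 4/7\big).$$
The maximizer of $\operatorname{pdet}$ on $\operatorname{ri}\Lambda$ is $\operatorname{diag}(0,\frac12,\frac12)$, which is not the limit. McCormick and Witzgall [12] observed that limits of barrier trajectories of convex programs need not be analytic centers. Here the deviation is caused by the term $\frac12u^\top H(\lambda)u$ in $\Xi$.

Second, minimize $\frac12x_1^2-\frac38x_2^2-ax_3^2$ subject to
$$\begin{bmatrix}x_1+x_2&x_3&0\\x_3&x_1-x_2&0\\0&0&x_1\end{bmatrix}\succeq O.$$
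For $a\in\{0,\frac38\}$, the MFCQ and the ESOSC hold at the origin, but the span condition fails. For $a=0$ there are three BKKT points, namely $(\sqrt{3\mu},0,0)$ and $(2\sqrt\mu,\pm\sqrt{4\mu/3},0)$. For $a=\frac38$, the whole circle $x_1=2\sqrt\mu$, $x_2^2+x_3^2=4\mu/3$ consists of BKKT points. So the SC cannot simply be deleted from [17, Theorem 4], and the exceptional set in Theorem 2 is needed.

Two questions remain open. When (3.13) fails, the limit in Theorem 1 is determined by the equation $\Phi_0=0$, but we have no formula as explicit as $\Xi$. Also, we have not extended the region of [17, Theorem 5], on which the Newton equation is uniquely solvable, to problems without the SC.

## Appendix A. Omitted proofs

### A.1. Proof of Lemma 1

Suppose that $(Z,z)\in\Lambda$ with $Z\succ O$. For $d\in C$, the relations $Ad\succeq O$ and $Ad\bullet Z=0$ force $Ad=O$. Conversely, $Ad=O$ and $B^\top d=0$ imply $c^\top d=0$. This gives the formula for $C$.

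If the SC fails, the affine set $\mathcal A:=\{Z\mid c-A^*Z\in\operatorname{Im}B\}$ does not meet $\mathbb S^k_{++}$. By separation, there is a nonzero $X\succeq O$ with $X\bullet Z\le0$ on $\mathcal A$. Then $X\bullet Z$ is constant on $\mathcal A$. The constant is $0$, because $\mathcal A$ meets $\mathbb S^k_+$. The direction space of $\mathcal A$ is $(A(\operatorname{Ker}B^\top))^\perp$, so $X=Ad$ for some $d$ with $B^\top d=0$. Moreover, $c^\top d=X\bullet Z=0$. Thus $d\in C$ and $-d\notin C$. ∎

### A.2. Proof of Proposition 5

The following comparison lemma is also used in Appendix A.6.

**Lemma A.1.** *Suppose that the SOSC holds, and let $e\in C$. There is $K>0$ with the following property. Fix $\beta\ge K+1$, and let $t>0$ be small enough, depending on $\beta$. For every feasible $x\in\mathcal B$ and $\theta\in[0,1]$ with $\theta(f(x)-f(x^*))\le t^2$, there is a strictly feasible $x'\in\mathcal B$ such that*
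$$\|x'-x^*-te-\theta(x-x^*)-\beta t^2d_0\|\le Kt^2, \tag{A.1}$$
$$\|S(x')-tAe-\theta S(x)-\beta t^2Ad_0\|\le Kt^2, \tag{A.2}$$
*and $f(x')-f(x^*)\le K(1+\beta)t^2$. If $x$ is strictly feasible and $\theta>0$, then also*
$$\log\det G(x)-\log\det G(x')\le k\log(1/\theta)+K. \tag{A.3}$$

*Proof.* Let $d:=x-x^*$ and $t\le1/\beta$. All $O$-constants in this proof are independent of $x,\theta,\beta,t$. By (2.3), $\theta\|d\|^2\le t^2/\kappa$, and hence $\theta\|d\|\le t/\sqrt\kappa$. So
$$y:=x^*+te+\theta d+\beta t^2d_0$$
satisfies $y-x^*=O(t)$. Taylor's formula gives
$$\theta B^\top d=O(t^2),\qquad\theta Ad=\theta S(x)+O(t^2),\qquad\theta c^\top d=\theta(f(x)-f(x^*))+O(t^2).$$
In particular, $h(y)=O(t^2)$. Since $B$ is injective, there is $x'=y+O(t^2)$ with $h(x')=0$. This is (A.1). Expanding $S(x')$ and $f(x')$ gives (A.2) and the bound on $f$.

By (A.2), $S(x')\succeq\theta S(x)+t^2I$. So $x'$ is strictly feasible. Since $b$ is bounded on $\mathcal B$, (A.3) holds after enlarging $K$. ∎

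*Proof of Proposition 5.* The lemma with $x=x^*$ shows that $\mathcal B$ contains strictly feasible points. The minimum is attained, since $\psi_\mu\to\infty$ as $\det G\to0$. Let $x$ be a minimizer. Put $t=\sqrt\mu$ and $\rho:=(f(x)-f(x^*))/\mu\ge0$.

Apply the lemma with $e=0$, $\beta=K+1$, and $\theta=1/(1+\rho)$. From $\psi_\mu(x)\le\psi_\mu(x')$ we obtain
$$\rho\le K(2+\beta)+k\log(1+\rho).$$
So $\rho$ is bounded, and (2.3) gives $\|x-x^*\|=O(\sqrt\mu)$. For small $\mu$, the point $x$ is interior to $\mathcal B$ and is therefore a BKKT point. Its multipliers are bounded by (2.2). The corresponding zeros of $\Phi_t$ are thus bounded, and by (3.11) they have a cluster point that is a zero of $\Phi_0$. ∎

### A.3. Proof of Proposition 6

Write $v_t=J_t(p)=(u_t,Z_t,z_t)$ and $v=J_0(p)=(u,\lambda)$, with $\lambda=(Z,z)$. Since $v\in\operatorname{ri}C\times\operatorname{ri}\Lambda$, condition (3.13) gives the orthogonal decomposition $\mathbb R^k=\operatorname{Im}Z\oplus\operatorname{Im}Au$. We index blocks by $1,2$ accordingly. Put
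$$P_t:=\begin{bmatrix}(Z_t)_{11}&t^{-1/2}(Z_t)_{12}\\t^{-1/2}(Z_t)_{21}&t^{-1}(Z_t)_{22}\end{bmatrix},\qquad Q_t:=P_t^{-1}=\begin{bmatrix}(Z_t^{-1})_{11}&t^{1/2}(Z_t^{-1})_{12}\\t^{1/2}(Z_t^{-1})_{21}&t(Z_t^{-1})_{22}\end{bmatrix}.$$
By (3.8) with $Z^\circ=Z$ and $e=u$, these positive definite matrices have bounded diagonal blocks, so they are bounded. Along a sequence $t\to0$ they converge to some $P\succ O$ and $Q=P^{-1}$. We have $P_{11}=Z_{11}$ and $Q_{22}=(Au)_{22}$.

We claim that $P_{12}=O$. By (3.10), $A^*(Z_t-Z)-B(z_t-z)=O(t)$. Divide by $t^{1/2}$, and pass to the limit modulo the subspace of all vectors $A^*\operatorname{diag}(X,O)-B\zeta$. We obtain $X$ and $\zeta$ with
$$A^*R=B\zeta,\qquad R:=\begin{bmatrix}X&P_{12}\\P_{12}^\top&O\end{bmatrix}.$$
Pairing with $u_t/t$ and using (3.10) gives
$$X\bullet(Q_t)_{11}+2t^{-1/2}\operatorname{tr}\big(P_{12}^\top(Q_t)_{12}\big)=R\bullet Z_t^{-1}=O(1).$$
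Hence $\operatorname{tr}(P_{12}^\top Q_{12})=0$. Since $Q_{12}=-P_{11}^{-1}P_{12}Q_{22}$, this says that $\|P_{11}^{-1/2}P_{12}Q_{22}^{1/2}\|^2=0$, which proves the claim. Along the sequence, therefore,
$$(Z_t^{-1})_{11}\to Z_{11}^{-1},\qquad t^{-1}(Z_t)_{22}\to(Au)_{22}^{-1}.$$

Now $T_t(v_t)\to p-v=-N_0(v)$. For $e\in\operatorname{span}C$, the matrix $Ae$ is supported on block $22$. Pairing with $(e,0,0)$ gives
$$e^\top H(\lambda)u-(Ae)_{22}\bullet(Au)_{22}^{-1}=0.$$
For $\lambda^\circ\in\Lambda$, the matrix $Z-Z^\circ$ is supported on block $11$. When we pair with $(0,\lambda-\lambda^\circ)$, the terms containing $1/t$ cancel, and we get
$$\tfrac12u^\top\big(H(\lambda)-H(\lambda^\circ)\big)u+Z_{11}^{-1}\bullet(Z-Z^\circ)_{11}=0.$$
These are the stationarity conditions for $\Xi$. ∎

### A.4. Convergence of the tangent in Theorem 1

Assume the SC. Let $\Pi_C$ be the orthogonal projector onto the subspace $C$, and write $\lambda^*=(Z_*,z^*)$, where $Z_*\succ O$. By Lemma 1 and (3.1), the linear map
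$$\Gamma d:=(\Pi_CH(\lambda^*)d,\ Ad,\ B^\top d)$$
is injective. Lemma 1 also gives $\Pi_Cc=0$, $\Pi_CA^*=0$, and $\Pi_CB=0$. Hence $\Pi_C\nabla_x\ell(x^*,\lambda)=0$ for every $\lambda$.

Let $d:=x(\mu)-x^*$. Expanding (2.4) yields $\Gamma d=O(\mu)+o(\|d\|)$, so $d=O(\mu)$. It follows that $\Pi_CDS(x(\mu))^*$ and $\Pi_C\nabla h(x(\mu))$ are $O(\mu)$. Differentiating (2.4) gives
$$(\nabla^2_{xx}\ell-\mu\nabla^2b)\dot x-DS(x)^*\dot Z+\nabla h(x)\dot z=\nabla b(x),$$
$$DS(x)\dot x=Z^{-1}-Z^{-1}(\mu\dot Z)Z^{-1},\qquad\nabla h(x)^\top\dot x=0.$$
Apply $\Pi_C$ to the first equation and use $\mu(\dot Z,\dot z)\to0$. Then
$$(\Gamma+o(1))\dot x\to\big(\Pi_C\nabla b(x^*),\ Z_*^{-1},\ 0\big).$$
By injectivity, $\dot x$ converges to the unique $\xi^*$ that $\Gamma$ maps to this limit. Integration gives $(x(\mu)-x^*)/\mu\to\xi^*$. ∎

### A.5. The set $\mathcal E$ in Theorem 2 has measure zero

Here $H$, $N_0$, and $\Phi_0$ refer to the objective $f_M$. The parameter $M$ enters $\Phi_0(p)$ only through the summand $(Mu,0,0)$, where $v=(u,\lambda)=J_0(p)$.

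*Zeros with $u\neq0$.* We show that the derivative of $\Phi_0$ with respect to $(p,M)$ is onto. Let $\eta$ be orthogonal to its range. Since $\{Xu\mid X\in\mathbb S^n\}=\mathbb R^n$, the first component of $\eta$ vanishes. Also $D\Phi_0(p)^*\eta=0$, that is,
$$\eta=DJ_0^*(\eta-DN_0^*\eta).$$

Let $\mathcal R(u,\lambda):=(u,-\lambda)$. The operator $\mathcal R\,DT_t$ is self-adjoint by inspection. So is $\mathcal R\,DN_0$, because $\mathcal RN_0$ is the gradient of $\frac12u^\top H(\lambda)u$. Hence $DT_t$ and $DN_0$ satisfy $X^*=\mathcal RX\mathcal R$. The same then holds for $DJ_t=(I+DT_t)^{-1}$ and for its limit $DJ_0$. Since $\mathcal R\eta=-\eta$, we obtain
$$\eta=DJ_0(\eta-DN_0\eta).$$
Thus $\Delta p:=\eta-DN_0\eta$ satisfies $DJ_0\Delta p=\eta$ and $D\Phi_0\Delta p=0$. Lemma 3 gives $\Delta p=0$, so $\eta=0$.

It follows that $\{(p,M)\mid\Phi_0(p)=0,\ u\neq0\}$ is empty or a $C^1$ manifold of the same dimension as $\mathbb S^n$. The singular zeros are the critical points of its projection onto $M$. Sard's theorem holds for $C^1$ maps between manifolds of equal dimension, so the corresponding $M$ form a null set.

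*Zeros with $u=0$.* In this case $C$ is a subspace and the SC holds. By Proposition 6, $\lambda$ is the analytic center, which does not depend on $M$. For $M$ outside a null set, the form $H(\lambda)$ is therefore nonsingular on $C$.

Take such an $M$, and suppose that $D\Phi_0(p)\Delta p=0$. By Lemma 1, the first component of $T_t$ is always orthogonal to $C$. So is the first component of $p'-J_0(p')$ for every $p'$, and hence that of $\Delta p-\Delta v$. Since $u=0$, the first component of $DN_0(v)\Delta v$ is $H(\lambda)\Delta u$. Thus $H(\lambda)\Delta u\perp C$ with $\Delta u\in C$, which forces $\Delta u=0$. By Lemma 3, the zero is nonsingular. ∎

### A.6. Proof of the converse in Theorem 3

Suppose that the ESOSC holds and the span condition fails. We construct an extension whose barrier function has a local minimizer on each side of a hyperplane through $x^*$.

*Step 1: a model function.* Choose $\bar\lambda=(\bar Z,\bar z)\in\Lambda$ such that the compression of $H(\bar\lambda)$ to $\operatorname{span}C$ has a negative eigenvalue, with unit eigenvector $e_1$. Let $M$ be a large positive multiple of $I-e_1e_1^\top$, and replace $f$ by $f_M$. The new matrix $H:=H(\bar\lambda)$ is positive on $C\setminus\{0\}$. On $\operatorname{span}C$ it is nonsingular and has exactly one negative eigenvalue.

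Since $C\neq\operatorname{span}C$, the rank $r$ of $Au$ on $\operatorname{ri}C$ is positive. The function $\frac12u^\top Hu-\frac1r\log\operatorname{pdet}(Au)$ tends to $+\infty$ at infinity and at the relative boundary of $C$. So it has a minimizer $\bar u\in\operatorname{ri}C$. With $W:=(A\bar u)^\dagger/r$, stationarity gives
$$e^\top H\bar u=W\bullet Ae\quad(e\in\operatorname{span}C),\qquad\bar u^\top H\bar u=1.$$
Define $\varphi(u):=\frac12u^\top Hu-\log(W\bullet Au)$, with value $+\infty$ if $W\bullet Au\le0$.

Let $e_0$ be a nonzero multiple of $e_1-(e_1^\top H\bar u)\bar u$, so small that $u_\pm:=\bar u\mp e_0\in C$. Then $e_0^\top H\bar u=0$ and $e_0^\top He_0<0$. With $a:=He_0$ and $\eta:=-\frac18e_0^\top He_0>0$, we have
$$\pm a^\top u_\pm>0,\qquad\varphi(u_\pm)=\varphi(\bar u)-4\eta. \tag{A.4}$$
By Sylvester's law of inertia, $H$ is positive definite on $\operatorname{span}C\cap a^\perp$. On this subspace $\varphi$ is convex, and it is stationary at $\bar u$. Hence
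$$\varphi\ge\varphi(\bar u)\quad\text{on }C\cap a^\perp. \tag{A.5}$$

*Step 2: the extension.* Let $j,\nu\ge1$ be integers, to be chosen below. Append the constraint $W\bullet S(x)\ge0$ a total of $j$ times, and $\bar Z\bullet S(x)\ge0$ a total of $j\nu$ times. Put $t^2:=j\mu$ and
$$\rho(x):=\frac{f(x)-f(x^*)}{t^2},\qquad\sigma(x):=\frac{\bar Z\bullet S(x)}{t^2},\qquad g(\sigma):=\sigma-\nu-\nu\log\frac\sigma\nu\ \ge0.$$
Up to an additive constant, the barrier function divided by $t^2$ equals $\Psi-\frac1j\log\det G$, where
$$\Psi(x):=\rho(x)-\sigma(x)+g(\sigma(x))-\log\frac{W\bullet S(x)}{t}.$$
If $\bar Z=O$, we omit the second constraint, set $\nu=0$ and $g=0$, and take $\beta=K+1$ below.

For feasible $x$, we have $\rho-\sigma=(\ell(x,\bar\lambda)-f(x^*))/t^2$, and $\nabla_x\ell(x^*,\bar\lambda)=0$. So, uniformly for strictly feasible $x=x^*+tu$ with $u$ bounded,
$$\Psi(x)=g(\sigma(x))+\tfrac12u^\top Hu-\log\big(W\bullet Au+o(1)\big)+o(1). \tag{A.6}$$
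By (2.3), there is $K_1$ such that $\sigma\le K_1\rho$ and $W\bullet S/t\le K_1\sqrt\rho$ at all feasible points of $\mathcal B$. Thus, with $K_2$ independent of $t$ and $j$,
$$\Psi(x)\ge\rho-(\nu+1)\log(1+\rho)-K_2. \tag{A.7}$$

*Step 3: minimizers on the two sides.* Let $K$ be a constant of Lemma A.1 that is valid for both $e=u_+$ and $e=u_-$. Fix $\theta_0\in(0,1]$ so small that
$$\pm a^\top u>0\quad\text{and}\quad\varphi(u)\le\varphi(u_\pm)+\eta\qquad\text{whenever }\|u-u_\pm\|\le2\theta_0/\sqrt\kappa.$$
Put $K_3:=K_1+K\|\bar Z\|$. On $[\nu-K_3,\nu+K_3]$ we have $g=O(1/\nu)$. Fix $\nu$ so large that $g\le\eta$ on this interval and $\beta:=\nu/(\bar Z\bullet Ad_0)\ge K+1$.

Let $x_\pm$ minimize the barrier function over the strictly feasible $x\in\mathcal B$ with $\pm a^\top(x-x^*)\ge0$. For small $t$ this set is nonempty by Lemma A.1, and the minimum is attained. Write $\rho=\rho(x_\pm)$, and apply the lemma with $x=x_\pm$, $e=u_\pm$, and $\theta=\theta_0/(1+\rho)$.

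By (2.3), $\theta\|x_\pm-x^*\|\le t\theta_0/\sqrt\kappa$. So (A.1) places $(x'-x^*)/t$ within $2\theta_0/\sqrt\kappa$ of $u_\pm$ for small $t$. In particular, $x'$ lies in the same half-space. Since $\bar Z\bullet Au_\pm=0$ and $\theta\sigma(x_\pm)\le K_1$, (A.2) gives $|\sigma(x')-\nu|\le K_3$. Then (A.4) and (A.6) give $\Psi(x')\le\varphi(\bar u)-2\eta+o(1)$. By the minimality of $x_\pm$ and (A.3),
$$\Psi(x_\pm)\le\varphi(\bar u)-2\eta+o(1)+\frac1j\Big(k\log\frac{1+\rho}{\theta_0}+K\Big). \tag{A.8}$$

Comparing (A.7) and (A.8) shows that $\rho\le\bar\rho$ for small $t$, with $\bar\rho$ independent of $j$. Fix $j$ so large that the last term of (A.8) is at most $\eta$ when $\rho\le\bar\rho$. Then
$$\limsup_{t\to0}\Psi(x_\pm)\le\varphi(\bar u)-\eta,\qquad\|x_\pm-x^*\|=O(t).$$

Suppose that $a^\top(x_\pm-x^*)=0$ along a sequence $t\to0$. Every cluster point of $(x_\pm-x^*)/t$ then lies in $C\cap a^\perp$, because $x_\pm$ is feasible and $f(x_\pm)-f(x^*)=O(t^2)$. By (A.5), (A.6), and $g\ge0$, we get $\liminf\Psi(x_\pm)\ge\varphi(\bar u)$ along this sequence, a contradiction.

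Hence, for all small $t$, the points $x_+$ and $x_-$ lie in the interior of $\mathcal B$ and in opposite open half-spaces. They are distinct local minimizers of the barrier problem of the extension, and therefore distinct BKKT points. ∎
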